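\documentclass[10pt,a4paper,notitlepage]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\suc}{\mathrm{succ}}
\newcommand{\clc}{c_{\mathrm{lc}}}
\newcommand{\cflc}{c_{\mathrm{flc}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Q}{\mathcal{Q}}

\title{A Wait-and-See Proof for Lane-Level Route Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jones, Haas-Heger and van den Berg model lane-level routing as a Markov Decision Process in which lane changes may fail. They assume that the cost per unit length of every cell of road is at least the lane change success rate times the penalty for forcing a change. They show that the cost-to-go then drops along every transition of an optimal policy, so that a lane graph with $n$ cells and $O(n)$ edges can be solved in $O(n\log n)$ time. We give a simpler proof under the same assumptions. We observe that the vehicle gains nothing by learning, before it picks its action in a cell, whether a lane change there would succeed. This expresses the Bellman equation as an average of two ordinary shortest path minima that differ by at most the penalty. Monotonicity follows in one line, for all actions and outcomes at once.
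\end{abstract}

\section{Introduction}
Picture a vehicle that would like to be in the adjacent lane. Over the next stretch of road it can keep its lane, change lanes if a gap in traffic appears, or change lanes regardless and pay a penalty if there is no gap. How much can luck matter to this vehicle? A gap saves it at most the penalty. If the probability of a gap times the penalty is less than the cost of driving the stretch, then even an unlucky vehicle should end the stretch better off than it began. In this paper we turn this remark into a proof.

The model is due to Jones, Haas-Heger and van den Berg \cite{jhv}. It is a Markov Decision Process (MDP) on cells $x$ of cost $c(x)$ and length $\ell(x)$, with lane change success rate $\alpha$ and penalty $\cflc$. Their main result is that if $c(x)/\ell(x)\geq\alpha\cflc$ for all $x$, then the MDP is \emph{monotone}: every outcome of an optimal action has a smaller cost-to-go than the current cell. As a consequence, a Dijkstra-like algorithm solves sparse instances in $O(n\log n)$ time. Their proof treats the three types of action separately. The stochastic action takes one lemma for success and another for failure, each of which first extracts a bound from a competing action and then substitutes it into the Bellman equation.

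More generally, monotonicity is a known sufficient condition for applying Dijkstra's algorithm to stochastic shortest path problems \cite{bertsekas,tsitsiklis}, and Vladimirsky \cite{vladimirsky} gave explicit criteria for it. The closest later work is that of Gaspard and Vladimirsky \cite{gv}. Using randomized actions and oblique projections of transition probabilities, they derive criteria for problems in which every random outcome can also be reached deterministically, and apply them to richer lane change models.

Our contribution is a proof of both theorems of \cite{jhv} from one formula for the cost-to-go (Lemma~\ref{lem:formula}). Firstly, the formula no longer mentions actions. The bounds that \cite{jhv} derives from optimality are replaced by an inequality that holds by inspection, and success and failure need no separate arguments. Secondly, the formula can be maintained by two ordinary edge relaxations, so the algorithm never enumerates the stochastic actions. Our proofs use no earlier monotonicity criterion or correctness theorem.

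The idea of deciding after the randomness is revealed is classical. It gives the \emph{wait-and-see} lower bound of stochastic programming \cite{madansky}, and it underlies shortest paths with recourse \cite{ar,pt}. What we add is that in this model the one-step bound is exact, and that this explains monotonicity. The estimate in Eq.~\eqref{eq:luck} is taken from \cite{jhv}, and the induction for Theorem~\ref{thm:time} is the usual one for Dijkstra's algorithm and its generalizations \cite{dijkstra,knuth}.

We first recall the model. We then prove the formula and the two theorems, and finally show that the same argument gives the consistent heuristic of \cite{jhv}.

\section{Preliminaries}
All definitions in this section follow \cite{jhv}.

\subsection{The Lane Graph}
A lane graph $\mathcal{G}=(\X,\E)$ has a finite set $\X$ of cells, and its edges record successors and neighbors. A cell $x$ has a length $\ell(x)>0$, a cost $c(x)>0$, a set $\suc(x)$ of successors, and at most two neighbors. The neighbor relation is symmetric. A lane change attempted in $x$ succeeds with probability
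\[
f_x=1-\exp(-\alpha\ell(x)),\qquad \alpha>0.
\]
Thus $0<f_x<1$ and $f_x<\alpha\ell(x)$. Changing lanes costs $\clc\geq0$, and the penalty for forcing a change is $\cflc\geq0$.

\subsection{The Markov Decision Process}
Fix a goal cell $x_g$. Let $g(x)\in[0,\infty]$ be the optimal expected cost of reaching it from $x$, and let $q(x,a)$ be this cost when the first action is $a$. Below, $x_s$ ranges over the successors of $x$, and $x_{ns}$ over the successors of the neighbors of $x$.

\textbf{Stay-in-lane actions:} The vehicle arrives at $x_s$, and
\[ q(x,a)=c(x)+g(x_s). \]

\textbf{Lane change actions:} The vehicle arrives at $x_{ns}$ with probability $f_x$ and at $x_s$ otherwise, and
\[ q(x,a)=c(x)+f_x\,(\clc+g(x_{ns}))+(1-f_x)\,g(x_s). \]

\textbf{Forced lane change actions:} The vehicle arrives at $x_{ns}$, and
\[ q(x,a)=c(x)+\clc+(1-f_x)\,\cflc+g(x_{ns}). \]

The problem is specified by the Bellman equation
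\[
g(x_g)=0,\qquad g(x)=\min_a q(x,a)\quad(x\neq x_g),
\]
where an empty minimum is $\infty$. For $x\neq x_g$ with $g(x)<\infty$, the optimal action $\pi(x)$ is any minimizer. No action is prescribed at the other cells.

\section{Computing the Optimal Policy}

\subsection{Monotonicity}
Say that cell $x$ has a \emph{gap} if a lane change there would succeed; this is a single event of probability $f_x$. The vehicle leaves $x$ by a \emph{move} $m$, which is either a \emph{stay} into some $x_s$ or a \emph{switch} into some $x_{ns}$. We give each move two \emph{prices}:
\[
\begin{array}{l|l|l}
\text{move } m & A_m\ \text{(gap)} & B_m\ \text{(no gap)}\\ \hline
\text{stay into } x_s & g(x_s) & g(x_s)\\
\text{switch into } x_{ns} & g(x_{ns})+\clc & g(x_{ns})+\clc+\cflc
\end{array}
\]
Let $A(x)=\min_m A_m$ and $B(x)=\min_m B_m$, over the moves out of $x$. Comparing the columns gives
\begin{equation}\label{eq:columns}
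A(x)\leq B(x)\leq A(x)+\cflc.
\end{equation}

Each action $a$ makes a move $m$ if there is a gap and a move $m'$ if there is none. Either it makes the same move in both events, or it pairs a switch $m$ with a stay $m'$, and all such pairs are actions. The three formulas for $q$ now read
\begin{equation}\label{eq:q}
q(x,a)=c(x)+f_xA_m+(1-f_x)B_{m'}.
\end{equation}
The point is that the two prices can be minimized independently.

\begin{lemma}\label{lem:formula}
For every cell $x\neq x_g$,
\[
g(x)=c(x)+f_xA(x)+(1-f_x)B(x).
\]
If $g(x)<\infty$, every optimal action $(m,m')$ has $A_m=A(x)$ and $B_{m'}=B(x)$.
\end{lemma}
\begin{proof}
If $x$ has no moves, both sides are infinite. Otherwise, since both weights in Eq.~\eqref{eq:q} are positive, the two claims follow once some action attains both minima. Let $m$ attain $A(x)$ and let $m'$ attain $B(x)$. If $m$ also attains $B(x)$, take the action $(m,m)$. If not, then $A_m\leq A_{m'}$ but $B_m>B_{m'}$, so losing the gap raises the price of $m$ by more than that of $m'$. Hence $m$ is a switch and $m'$ is a stay, and $(m,m')$ is an action.
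\end{proof}

This gives the monotonicity theorem \cite[Theorem~1]{jhv}.

\begin{theorem}\label{thm:mono}
Suppose that $c(x)/\ell(x)\geq\alpha\cflc$ for all $x\in\X$. Then $g(x)>g(x')$ whenever an optimal action $\pi(x)$ leads to $x'$ with positive probability.
\end{theorem}
\begin{proof}
The assumption and $f_x<\alpha\ell(x)$ give
\begin{equation}\label{eq:luck}
f_x\cflc\leq \frac{f_x}{\alpha\ell(x)}\,c(x)<c(x).
\end{equation}
As $g(x)$ is finite, so are $A(x)$ and $B(x)$, and
\begin{equation}\label{eq:chain}
g(x)\;\overset{\mathrm{i}}{\geq}\;B(x)+c(x)-f_x\cflc\;\overset{\mathrm{ii}}{>}\;B(x)\;\overset{\mathrm{iii}}{\geq}\;g(x').
\end{equation}
Step (i) is Lemma~\ref{lem:formula} with $A(x)\geq B(x)-\cflc$. Step (ii) is Eq.~\eqref{eq:luck}. Step (iii) holds because $g(x')$ is at most the price of the move into $x'$, which by Lemma~\ref{lem:formula} is $A(x)$ or $B(x)$, and $A(x)\leq B(x)$.
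\end{proof}

\subsection{A Dijkstra-Like Algorithm}
Algorithm~\ref{alg:router} keeps the cells in a priority queue $\Q$ with keys $\hat g$, and we call a cell \emph{closed} once it has left $\Q$. The algorithm evaluates the formula of Lemma~\ref{lem:formula} using only the moves into closed cells.

\begin{algorithm}[ht]
\caption{\textsc{TwoPriceRouter}$(x_g)$}\label{alg:router}
\begin{algorithmic}[1]
\State $\hat A(x),\hat B(x),\hat g(x)\gets\infty$ for all $x$; \ $\hat g(x_g)\gets0$; \ $\Q\gets\X$
\While{$\Q\neq\varnothing$}
  \State remove from $\Q$ a cell $y$ of least $\hat g(y)$
  \ForAll{moves $m$ from a cell $x\in\Q$ into $y$}
    \State compute $A_m$ and $B_m$ with $\hat g(y)$ in place of $g(y)$
    \State $\hat A(x)\gets\min\{\hat A(x),A_m\}$; \ $\hat B(x)\gets\min\{\hat B(x),B_m\}$
    \State $\hat g(x)\gets c(x)+f_x\hat A(x)+(1-f_x)\hat B(x)$
  \EndFor
\EndWhile
\State \Return $\hat g$
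\end{algorithmic}
\end{algorithm}

Counting arithmetic operations and the evaluation of $f_x$ at unit cost, we obtain \cite[Theorem~2]{jhv}.

\begin{theorem}\label{thm:time}
Suppose that $|\X|=n$, that $|\E|=O(n)$, and that $c(x)/\ell(x)\geq\alpha\cflc$ for all $x\in\X$. For any goal cell, the cost-to-go $g$ and an optimal policy $\pi$ on the whole lane graph can be computed in $O(n\log n)$ time.
\end{theorem}
\begin{proof}
We show by induction that each cell is closed with $\hat g=g$. This holds for $x_g$, which is closed first. At the start of any later iteration, $\hat A$ and $\hat B$ are, on $\Q$, the minima of the true prices over the moves into closed cells. So $\hat g\geq g$ on $\Q$ by Lemma~\ref{lem:formula}. Let $x\in\Q$ have least $g(x)$. If $g(x)$ is finite, both moves of $\pi(x)$ enter closed cells by Theorem~\ref{thm:mono}, and so $\hat g(x)=g(x)$. If it is infinite, this equality is automatic. The cell $y$ that is closed next therefore satisfies
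\[
g(y)\leq\hat g(y)\leq\hat g(x)=g(x)\leq g(y),
\]
which completes the induction. Given $g$, one more pass over the moves finds $\pi$ as in the proof of Lemma~\ref{lem:formula}.

A successor edge from $z$ to $y$ gives one stay, from $z$, and at most two switches, from the neighbors of $z$. There are thus at most $3|\E|$ moves, and they can be listed in linear time. Each causes at most one decrease of a key, so with a binary heap the total time is $O((n+|\E|)\log n)=O(n\log n)$.
\end{proof}

\paragraph{Remark: Cells with many successors.} Two neighboring cells with $\Theta(n)$ successors each have $\Theta(n^2)$ lane change actions, even if $|\E|=O(n)$. Listing the actions, as Algorithm~2 of \cite{jhv} does, is harmless for the small degrees of road networks but too slow on such graphs. Working with moves avoids the issue.

\section{Heuristics}
Eq.~\eqref{eq:chain} also bounds how far the cost-to-go drops. This recovers the heuristic of \cite[Lemma~4]{jhv} without another analysis of the actions. A function $h$ is \emph{consistent} if $h(x')-h(x)\leq g(x)-g(x')$ for every outcome $x'$ of $\pi(x)$. Let $w(x)\geq0$ be the width of $x$. Let $d:\X\to\mathbb{R}$ increase by at most $\ell(x)$ along a stay from $x$, and by at most $\ell(x)+w(x)$ along a switch. In \cite{jhv}, $d$ is the Euclidean distance from the start cell.

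\begin{lemma}
Suppose that $\cflc=1/\alpha$, and that $c(x)\geq\ell(x)$ and $\clc\geq w(x)$ for all $x\in\X$. Let $\lambda=\min_x\bigl(1-f_x/(\alpha\ell(x))\bigr)$. Then $h=\lambda d$ is consistent for every $d$ as above.
\end{lemma}
\begin{proof}
We have $0<\lambda<1$, and step (i) of Eq.~\eqref{eq:chain} gives $g(x)-B(x)\geq\ell(x)-f_x/\alpha\geq\lambda\ell(x)$. The move into $x'$ has price at most $B(x)$. Hence $g(x)-g(x')$ is at least $\lambda\ell(x)$ for a stay, and at least $\lambda\ell(x)+\clc\geq\lambda(\ell(x)+w(x))$ for a switch.
\end{proof}

\section{Discussion}
The three types of action in \cite{jhv} include every plan that a vehicle would want if it could see the gap first. For such a vehicle a gap is worth at most $\cflc$, so the model is monotone as soon as $f_x\cflc<c(x)$ in every cell. As in \cite{jhv}, the argument is local, and it is unchanged if $\alpha$, $\clc$ and $\cflc$ vary from cell to cell. Lemma~\ref{lem:formula} does rely on this particular set of actions. For models with a spectrum of lane change urgencies, we refer to the more general criteria of \cite{gv}.

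\end{document}
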